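\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Mult}{\mathrm{Mult}}
\newcommand{\Filter}{\mathrm{Filter}}
\newcommand{\Xinit}{X_{\mathrm{init}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Minimax Analysis of Low-Rank Approximation\\ with Noisy Matrix-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noisy power method computes principal components of a matrix that can only be multiplied by vectors inexactly. Its guarantees require the error along the leading eigenvectors to be smaller than the eigengap by a factor polynomial in the dimension. We determine, up to logarithmic factors, how many products are needed when the errors have mean zero but otherwise depend arbitrarily on the query and on the past. Consider a $d\times d$ matrix of norm at most one, errors of norm at most $\sigma$, and an additive accuracy $\gamma\le\sigma^2$. Then rank-$k$ approximation in spectral norm takes $\tilde\Theta(k\sigma^2/\gamma^2+\sigma\sqrt{dk}/\gamma)$ products, for $k$ up to a constant fraction of $d$. If only the variance is bounded, it takes $\tilde\Theta(d\sigma^2/\gamma^2)$, and we obtain the rate for every moment in between. No eigengap is assumed. The upper bound rests on a new inequality: zero-mean noise that enters a wide matrix along random directions is unlikely to shrink its Gram matrix.
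\end{abstract}

\section{Introduction}
\label{sec:intro}
Many spectral methods in machine learning access a matrix through products that are sampled, compressed, rounded, or privatized. The standard tool for this situation is the \emph{noisy power method} of \citet{HardtP14}. It recovers the top $k$ eigenvectors of a $d\times d$ matrix if, at every iteration, the error along those eigenvectors is at most about $\sqrt{k/d}$ times the eigengap. The factor $\sqrt{k/d}$ is the overlap of a random starting block with the target, and an adversarial error of that size can cancel it.

Often the errors are not adversarial but \emph{unbiased}. The existing theory has two ways to use this. The first is to repeat each product and average. With errors of norm $\sigma$ and an eigengap $\gamma$, meeting the condition above takes on the order of $kd\sigma^2/\gamma^2$ products \emph{per iteration}.

The second is to assume more about the noise: that it is isotropic, or that it is a random linear function of the query, as in streaming PCA. These assumptions remove the polynomial dependence on $d$. However, an unbiased estimator that sparsifies or importance-samples the query vector in general satisfies neither.

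This leaves open what unbiasedness alone is worth. We answer the question for all errors that form a martingale difference sequence with a bounded $q$-th moment, $2\le q\le\infty$. Let the matrix have norm at most one, and ask for a rank-$k$ approximation whose spectral error is within $\gamma$ of the best possible. When $\gamma\le\sigma^2$ and $d/k$ exceeds a universal constant, the minimax number of products is
\begin{equation}
\label{eq:rate}
\tilde\Theta\left(\frac{k\sigma^2}{\gamma^2}+k\left(\frac{\sigma}{\gamma}\sqrt{\frac dk}\right)^{\frac{q}{q-1}}\right).
\end{equation}

\paragraph{Contributions.}
In Lemma~\ref{lemma:gram} we prove a lower bound on the Gram matrix of a matrix martingale, valid even when the accumulated noise is much larger than the signal. In Theorem~\ref{thm:upper} we use it to attain \eqref{eq:rate} with high probability, without an eigengap and without knowledge of the spectrum. Compared with a single iteration of the averaged noisy power method, the whole algorithm saves, up to logarithms, a factor $k$ under bounded variance and a factor as large as $d$ under bounded noise. In Theorem~\ref{thm:lower} we prove the matching lower bound for all randomized adaptive algorithms.

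\section{Related Work}
\label{sec:rel}

\textbf{Noisy power methods.} With exact products, randomized subspace iteration and block Krylov methods depend only logarithmically on $d$ \citep{HalkoMT11,MuscoM15}. \citet{HardtP14} analyzed subspace iteration with arbitrary errors. \citet{BalcanDWY16} improved the dependence on the gap and \citet{XuL22} added momentum, both under a similar condition on the error along the leading eigenvectors. Applications meet or avoid this condition through special structure. \citet{BackursIMW21} use the nonnegativity of kernel matrices, noting that their errors may be correlated with the top eigenvector, and \citet{ChenGW25} design quantum estimators whose errors are not. We know of no published analysis that improves on averaging for general unbiased errors.

\textbf{Streaming PCA and stochastic optimization.} Oja's algorithm has nearly dimension-free guarantees when each product is taken with an independent random matrix \citep{JainJKNS16,AllenZhuL17a,HuangNW21,GuKTY26}. These proofs use the linearity of the noise in the query. A parallel distinction appears in the search for negative curvature, where the bound of \citet{JinNGKJ21} gains a factor $d$ once the stochastic gradients are not Lipschitz.

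\textbf{Query lower bounds.} \citet{SimchowitzER18} and \citet{BakshiN23} proved lower bounds for PCA and low-rank approximation with exact products. These do not measure the cost of noise. Our lower bound combines a rotational invariance argument, as in \citet{SimchowitzER18} and \citet{BravermanHSW20}, with an oracle that reveals new directions only rarely, a device of \citet{ArjevaniCDFSW23}.

\section{Problem Set-Up}
\label{sec:setup}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\succeq$ for the semidefinite order. All projectors are orthogonal. The symbols $\tilde O$ and $\tilde\Theta$ hide fixed powers of $\ln(2d(1+\sigma)/\gamma)$. We set $q^*=q/(q-1)$, with $q^*=1$ for $q=\infty$. The soft-thresholding function $\psi_\tau(x)=\mathrm{sign}(x)\max(|x|-\tau,0)$ acts on symmetric matrices through their eigenvalues.

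\paragraph{Assumptions.}
The unknown matrix satisfies the following normalization.
\begin{itemize}
\item[(\textbf{A})] $A\in\R^{d\times d}$ is symmetric, with singular values $1\ge\lambda_1\ge\dots\ge\lambda_d$.
\end{itemize}
Given $1\le k<d$ and $\gamma\in(0,1]$, we want a matrix $\hat A$ of rank at most $k$ such that
\begin{equation}
\label{eq:goal}
\|A-\hat A\|\le\lambda_{k+1}+\gamma .
\end{equation}
The algorithm adaptively queries unit vectors $x_t$ and receives $Ax_t+\xi_t$. Let $\E_t$ denote expectation conditional on $A$ and on everything that precedes the $t$-th answer, including the query $x_t$. For known $\sigma>0$ and $q\in[2,\infty]$, we assume:
\begin{itemize}
\item[(\textbf{B1})] $\E_t[\xi_t]=0$.
\item[(\textbf{B2})] $\E_t\|\xi_t\|^q\le\sigma^q$. For $q=\infty$ this means $\|\xi_t\|\le\sigma$.
\end{itemize}
The law of $\xi_t$ may depend on $A$, on $x_t$, and on the whole history. We extend queries to all vectors by rescaling, and write $g(x)=Ax+\|x\|\xi$ for the answer.

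Symmetry is only a convenience. If we can multiply by a rectangular matrix $M$ and by $M^\top$, then two queries simulate one query to $\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$ under the same assumptions. We can apply Theorem~\ref{thm:upper} to this matrix with rank $2k$ and accuracy $\gamma/2$, and truncate the off-diagonal block of the output to rank $k$.

\section{A General Analysis for Randomly Split Products}
\label{sec:general}
Our algorithms work with blocks $Z\in\R^{d\times b}$, where $b$ exceeds $k$ by a polylogarithmic factor. They access $A$ only through Algorithm~\ref{alg:mult}. This routine splits $Z$ into small rank-one pieces along random directions, by a damped version of the randomized Kaczmarz iteration \citep{StrohmerV09}, and multiplies each piece by $A$. The logarithmic parameter $\ell$ is fixed in \eqref{eq:params} below.

\begin{algorithm}[h]
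\caption{Randomly split product $\Mult(Z,\alpha)$}
\label{alg:mult}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $Z\in\R^{d\times b}$, $\alpha\in(0,1]$. Set $Y=0$.
\FOR{$t=1,\dots,\lceil\ell b/\alpha\rceil$}
\STATE Draw $z_t$ uniformly from the unit sphere of $\R^b$ and set $x_t=\alpha Zz_t$
\STATE $Z\leftarrow Z-x_tz_t^\top$, \quad $Y\leftarrow Y+g(x_t)z_t^\top$
\ENDFOR
\STATE \textbf{Return} $Y$
\end{algorithmic}
\end{algorithm}

\paragraph{Why not average each column?}
Suppose that $A=\gamma vv^\top$ and that we query $n$ times a vector $x$ with $\langle v,x\rangle=1/\sqrt d$. The oracle can run a simple random walk along $v$, with steps of size at most $\sigma$, and stop it when the errors sum to $-nAx$. The target is $h=\lceil n\gamma/(\sigma\sqrt d)\rceil$ steps away, so it is reached with probability $1-O(h/\sqrt n)$. Hence, for $1\ll n\ll d\sigma^2/\gamma^2$, the average of the answers is most likely \emph{exactly zero}. The factor $d$ is a real cost of averaging, even under bounded noise.

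In Algorithm~\ref{alg:mult}, the signal along $v$ is a row vector in $\R^b$, and each error moves it in a direction $z_t$ that the oracle does not choose. This direction is almost orthogonal to the current row, so an attempt to steer the row to zero tends to lengthen it. This is the mechanism behind the transience of martingales in high dimension; see, e.g., \citet{PeresPS13}.

\paragraph{A lower bound for matrix martingales.}
We need this effect for all directions $v$ at once, with noise whose covariance is random and very different in different directions. The next lemma provides it.

\begin{lemma}
\label{lemma:gram}
Fix $Y_0\in\R^{d\times b}$ and a $d\times d$ matrix $R\succ0$. For $t=1,\dots,N$, let $Y_t=Y_{t-1}+\zeta_tz_t^\top$. Here $z_t$ is uniform on the unit sphere of $\R^b$ and independent of the past, and $\zeta_t\in\R^d$ is square integrable with mean zero given the past and $z_t$. Define
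\[
D=\ln\det\Big(I+R^{-1}\Big(Y_0Y_0^\top+\sum_t\E\,\zeta_t\zeta_t^\top\Big)\Big),
\qquad
H=\sum_t\E\Big[\|R^{-1/2}\zeta_t\|^2\,\ind\{\|R^{-1/2}\zeta_t\|>1\}\Big].
\]
Then, for every integer $\ell\ge2$, with probability at least $1-6000\,\ell^3(D+H)/b-(d+3N)e^{-\ell/4}$,
\[
Y_NY_N^\top+R\succeq\tfrac12\big(Y_0Y_0^\top+R\big).
\]
\end{lemma}

The total variance enters only through a log-determinant. So we can take $R$ very small on a $k$-dimensional subspace at a price of about $k$ times a logarithm, as long as \emph{individual} increments rarely exceed that scale.

The proof normalizes each increment by the Gram matrix of the previous step, so that it remains a martingale difference. It then bounds the squared normalized increments by a logarithm plus a term for the large ones. \citet[Lemma~3]{LiO20} argue in this way for Delayed AdaGrad, and the log-determinant plays the same role as in \citet{AbbasiPS11}. The smallest eigenvalue is controlled by a trace potential, as in \citet{SrivastavaV13}.

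\paragraph{Thresholding the spectrum.}
To avoid any dependence on an eigengap, we work with $\psi_\tau(A)$. This matrix is within $\tau$ of $A$, and it has rank at most $k$ when $\tau\ge\lambda_{k+1}$. For a sufficiently large universal constant $C_0$, set
\begin{equation}
\label{eq:params}
\begin{gathered}
\ell=\Big\lceil C_0\ln\frac{2d(1+\sigma)}{\gamma}\Big\rceil,\qquad b=k\ell^7,\qquad r=\frac{\gamma}{\ell^2},\qquad s=\frac r{\ell^3},\qquad \nu=\frac r{\ell^2}\sqrt{\frac kd},\\
m=\Big\lceil\frac{11}s\Big\rceil,\qquad
\eta=\ell^{-9}\min\Big\{1,\Big(\frac s\sigma\Big)^2,\Big(\frac\nu\sigma\Big)^{q^*}\Big\},\qquad \eta_j=\min\{1,j\eta\}.
\end{gathered}
\end{equation}
For $\tau\in[0,4]$, let $\psi_\tau(4x)=\sum_{j\ge1}c_jT_j(x)$ be the Chebyshev expansion on $[-1,1]$, and let $B=\sum_{j=1}^mc_jT_j(A/4)$. We approximate $BX$ by $\Filter_\tau(X)=\sum_{j=1}^mc_jZ_j$, where
\begin{equation}
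\label{eq:cheb}
Z_0=X,\qquad Z_1=\tfrac14\Mult(Z_0,\eta_1),\qquad Z_j=\tfrac12\Mult(Z_{j-1},\eta_j)-Z_{j-2}\quad(2\le j\le m).
\end{equation}
Chebyshev filters with inexact products were studied by \citet{AllenZhuL17b}. Here the later products have less influence on the output, so they receive fewer queries. One call to $\Filter_\tau$ makes
\begin{equation}
\label{eq:cost}
N=\sum_{j=1}^m\Big\lceil\frac{\ell b}{\eta_j}\Big\rceil\le2\ell b\Big(m+\frac{1+\ln m}\eta\Big)
=\tilde O\bigg(\frac k\gamma+\frac{k\sigma^2}{\gamma^2}+k\Big(\frac\sigma\gamma\sqrt{\frac dk}\Big)^{q^*}\bigg)
\end{equation}
queries.

\paragraph{Main lemma.}
The following statement is all that we use about the filter. It allows $\|A\|\le3$, because we also apply it to residual matrices.

\begin{lemma}
\label{lemma:filter}
Assume (\textbf{B1}, \textbf{B2}), and let $A$ be symmetric with $\|A\|\le3$. Then $\|B-\psi_\tau(A)\|\le s$. Moreover, let $X,C\in\R^{d\times b}$ and projectors $P,\Pi$ be fixed before the call, with $\|X\|_F^2\le b$ and $\rank\Pi\le k$. With conditional probability $1-O(\ell^{-3})$, the following hold.
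\begin{itemize}
\item[(a)] $\|\Filter_\tau(X)-BX\|_F\le s\|X\|_F$.
\item[(b)] Let $Y_0=PBX-C$ and $Y=P\,\Filter_\tau(X)-C$. If $\|Y_0\|_F^2\le16b$ and $\|(I-\Pi)Y_0\|_F^2\le bs^2$, then
\[
YY^\top\succeq\tfrac13Y_0Y_0^\top-\nu^2\Pi-r^2(I-\Pi).
\]
\end{itemize}
\end{lemma}

The error of the filter can be far larger than $\nu$ along $\Pi$, and for large $k$ it can exceed $r$ in spectral norm. Part (b) says that it nevertheless cannot cancel the signal. All proofs are in the Appendix.

\subsection{Testing the Spectral Norm}
\label{sec:test}
The simplest application is a test for $\|A\|\le\tau$. Let $\Xinit=G/\|G\|$, where $G$ is a fresh $d\times b$ standard Gaussian matrix. Starting from $X_0=\Xinit$, compute $X_{t+1}=\Filter_\tau(X_t)/r$ for $t=0,\dots,\ell-1$. Reject as soon as $\|X_{t+1}\|_F^2>b$, and accept if this never happens.

\begin{theorem}
\label{thm:test}
Assume (\textbf{B1}, \textbf{B2}), and let $A$ be symmetric with $\|A\|\le3$. With probability $1-O(\ell^{-2})$, the test accepts if $\|A\|\le\tau$ and rejects if $\|A\|\ge\tau+4r$.
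\end{theorem}

\subsection{Low-Rank Approximation}
\label{sec:lra}
Algorithm~\ref{alg:recover} recovers $\psi_\tau(A)$ in two phases. The first is a regularized subspace iteration, which finds a projector $P_0$ that approximately contains the range of $B$. The second estimates $P_0BP_0$. A single block product is not enough for this, because errors that share a direction add up across the columns. We therefore use a second product to locate the few directions in which the estimate may be wrong, and we estimate again on those only.

\begin{algorithm}[h]
\caption{Recovery of $\psi_\tau(A)$}
\label{alg:recover}
\begin{algorithmic}[1]
\STATE $X_0=\Xinit$
\FOR{$t=0,\dots,\ell-1$}
\STATE $Y=\Filter_\tau(X_t)$, \quad $X_{t+1}=Y(Y^\top Y+4r^2I)^{-1/2}$
\ENDFOR
\STATE Let $P_0$ be the projector onto the range of $\Filter_\tau(X_\ell)$
\FOR{$j=0,\dots,\ell-1$}
\STATE Choose $X\in\R^{d\times b}$ with $XX^\top=P_j$
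\STATE Let $B_j$ be the symmetric part of $P_j\,\Filter_\tau(X)X^\top$
\STATE With a new call, set $Z=P_j\,\Filter_\tau(X)-B_jX$
\STATE Let $P_{j+1}$ project onto the left singular vectors of $Z$ with singular value above $r$
\ENDFOR
\STATE \textbf{Return} the best rank-$k$ approximation $\hat A_\tau$ of $\sum_{j}(B_j-P_{j+1}B_jP_{j+1})$, by eigenvalue truncation
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lemma:recover}
Assume (\textbf{A}, \textbf{B1}, \textbf{B2}) and $\lambda_{k+1}\le\tau\le4$. With probability $1-O(\ell^{-2})$, we have $\|\hat A_\tau-\psi_\tau(A)\|\le\gamma/4$.
\end{lemma}

The threshold $\lambda_{k+1}$ is unknown. We find it by bisection, checking each candidate with Theorem~\ref{thm:test}. This gives our upper bound.

\begin{theorem}[Upper Bound]
\label{thm:upper}
Assume (\textbf{A}, \textbf{B1}, \textbf{B2}). For any $\delta\in(0,1)$, there is an algorithm that makes
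\[
\tilde O\bigg(\frac k\gamma+\frac{k\sigma^2}{\gamma^2}+k\Big(\frac\sigma\gamma\sqrt{\frac dk}\Big)^{q^*}\bigg)\cdot\ln\frac2\delta
\]
queries and returns a matrix $\hat A$ of rank at most $k$ such that, with probability at least $1-\delta$,
\[
\|\hat A-\psi_{\lambda_{k+1}}(A)\|\le\gamma,\qquad\text{and hence}\qquad\|A-\hat A\|\le\lambda_{k+1}+\gamma .
\]
\end{theorem}

The theorem also covers PCA with a gap $\Gamma=\lambda_k-\lambda_{k+1}>0$. Every unit vector in the top $k$-dimensional singular subspace equals $\psi_{\lambda_{k+1}}(A)w$ for some $\|w\|\le1/\Gamma$. It is therefore within $\gamma/\Gamma$ of the range of $\hat A$.

\subsection{A Matching Lower Bound}
\label{sec:lower}
Both noise terms are necessary, already for multiples of projectors.

\begin{theorem}[Lower Bound]
\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $d\ge Ck$, $\gamma\le1/4$, and $L=20\ln(d(2+\sigma/\gamma))$. Consider a randomized algorithm that makes at most $n$ queries and returns a projector $\Pi$ of rank at most $k$. Suppose that, for every $A=4\gamma P$ with $P$ a projector of rank $k$ and every oracle satisfying (\textbf{B1}, \textbf{B2}), we have $\|(I-\Pi)P\|\le1/4$ with probability at least $1/2$. Then
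\[
n\ge c\bigg(k+\frac{k\sigma^2}{\gamma^2}+k\Big(\frac\sigma\gamma\sqrt{\frac d{kL}}\Big)^{q^*}\bigg).
\]
\end{theorem}

If $\hat A$ satisfies \eqref{eq:goal} for such an $A$, the projector $\Pi$ onto its range has $4\gamma\|(I-\Pi)P\|\le\gamma$. So the bound applies to low-rank approximation. When $\gamma\le\sigma^2$, we have $k/\gamma\le k\sigma^2/\gamma^2$, and Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{eq:rate}.

\paragraph{Dependence on the tails.}
For $q=2$ the rate is $d\sigma^2/\gamma^2$, whatever the rank. For $q=\infty$ it is $k\sigma^2/\gamma^2+\sigma\sqrt{dk}/\gamma$, so the dimension has no polynomial cost until $d$ reaches $k\sigma^2/\gamma^2$. The latter rate also holds for sub-Gaussian noise, $\E_t\exp(\|\xi_t\|^2/\sigma^2)\le e$. Indeed, this condition implies (\textbf{B2}) with $\sigma\sqrt q$ in place of $\sigma$ for every finite $q$, and we can take $q=2+\ln(2+\sigma\sqrt d/\gamma)$.

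\paragraph{Very small noise.}
For $\sigma^2<\gamma$ both theorems remain valid, but the term $k/\gamma$ may dominate, and we do not claim that it is optimal. With exact products, block Krylov methods need only $\tilde O(k/\sqrt\gamma)$ queries \citep{MuscoM15}. We have also made no attempt to reduce the powers of $\ell$, which are large.

\section{Conclusion and Future Work}
We have characterized, up to logarithmic factors, the cost of unbiased noise in spectral low-rank approximation from matrix-vector products. It is much lower than the averaged noisy power method suggests, and it is governed by the tails of a single error. The optimal rate is attained with polylogarithmic oversampling and a random splitting of each block product.

Two questions remain. The first is whether $k/\gamma$ can be replaced by $k/\sqrt\gamma$ in Theorem~\ref{thm:upper}. The second concerns noise whose law depends only on the current query. For $k>1$, the oracle behind the last term of Theorem~\ref{thm:lower} remembers which directions it has revealed, and we do not know whether that term has the same dependence on $k$ without such memory.

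\appendix
\section{Appendix}

\subsection{Details of Section~\ref{sec:general}}

The proof of Lemma~\ref{lemma:gram} uses two auxiliary results. The first is a standard tail bound.

\begin{lemma}
\label{lemma:sphere}
If $z$ is uniform on the unit sphere of $\R^b$, $\Omega\succeq0$, and $x>0$, then $\Pr(z^\top\Omega z>x\tr\Omega/b)\le\sqrt2\,e^{-x/4}$.
\end{lemma}
\begin{proof}
We may assume $\tr\Omega=1$. Write a standard Gaussian vector as $G=\|G\|z$, so that $bz_1^2=\E[G_1^2\mid z]$. Two applications of Jensen's inequality give $\E e^{bz^\top\Omega z/4}\le\E e^{bz_1^2/4}\le\E e^{G_1^2/4}=\sqrt2$. Markov's inequality concludes the proof.
\end{proof}

The second describes the effect of one increment on our two potentials.

\begin{lemma}
\label{lemma:step}
Let $\ell\ge2$ be an integer, $M\succeq0$, and $u,w\in\R^d$ with $\|u\|^2\le1/(100\ell)$. Then $T=I+uw^\top+wu^\top+ww^\top$ is positive definite, and
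\begin{align}
\tr\big[(MT^{-1})^\ell\big]&\le\tr M^\ell-2\ell\,u^\top M^\ell w+700\,\ell^2\|w\|^2\,u^\top M^\ell u,\label{eq:step1}\\
\ln\det T&\ge2u^\top w+\tfrac18\|w\|^2-\tfrac12\|w\|^2\ind\{\|w\|>1\}.\label{eq:step2}
\end{align}
\end{lemma}
\begin{proof}
We have $T=I-uu^\top+(u+w)(u+w)^\top\succ0$. Put $\epsilon^2=1/(100\ell)$ and $\|x\|_*^2=x^\top M^\ell x$.

The Lieb--Thirring inequality states that $\tr[(MS)^\ell]\le\tr[M^\ell S^\ell]$ for $M,S\succeq0$ \citep[Section~IX.2]{Bhatia97}. By Taylor's theorem, $(1+x)^{-\ell}\le1-\ell x+4\ell^2x^2$ for $x\ge-1/(2\ell)$. Hence every symmetric $\Delta\succeq-I/(2\ell)$ satisfies
\begin{equation}
\label{eq:lt}
\tr\big[(M(I+\Delta)^{-1})^\ell\big]-\tr M^\ell\le-\ell\tr(M^\ell\Delta)+4\ell^2\|M^{\ell/2}\Delta\|_F^2 .
\end{equation}

Suppose first that $\|w\|\le\epsilon$, and take $\Delta=T-I$. The right-hand side of \eqref{eq:lt} is at most
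\[
-2\ell\,u^\top M^\ell w-\ell\|w\|_*^2+12\ell^2\big(\|w\|^2\|u\|_*^2+2\epsilon^2\|w\|_*^2\big).
\]
Since $24\ell^2\epsilon^2\le\ell$, this proves \eqref{eq:step1}.

Suppose now that $\|w\|>\epsilon$, and let $\bar w=\epsilon w/\|w\|$. From $uw^\top+wu^\top\succeq-2uu^\top-\frac12ww^\top$ we get $T\succeq I+\Delta$, where $\Delta=-2uu^\top+\frac12\bar w\bar w^\top$. The left-hand side of \eqref{eq:step1} equals $\tr[(M^{1/2}T^{-1}M^{1/2})^\ell]$, which is nonincreasing in $T$. So \eqref{eq:lt} gives
\[
\tr\big[(MT^{-1})^\ell\big]-\tr M^\ell
\le2\ell\|u\|_*^2-\tfrac\ell2\|\bar w\|_*^2+4\ell^2\epsilon^2\big(8\|u\|_*^2+\tfrac12\|\bar w\|_*^2\big)
\le3\ell\|u\|_*^2-\tfrac\ell4\|\bar w\|_*^2 .
\]
Also,
\[
2\ell\,u^\top M^\ell w\le2\ell\frac{\|w\|}\epsilon\|u\|_*\|\bar w\|_*\le\tfrac\ell4\|\bar w\|_*^2+4\ell\frac{\|w\|^2}{\epsilon^2}\|u\|_*^2 .
\]
Adding the two bounds and using $1<\|w\|^2/\epsilon^2$ proves \eqref{eq:step1}, because $7\ell/\epsilon^2=700\ell^2$.

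For \eqref{eq:step2}, a $2\times2$ determinant gives
\[
\det T=(1+u^\top w)^2+(1-\|u\|^2)\|w\|^2\ge1+x,\qquad x=2u^\top w+0.99\|w\|^2 .
\]
Since $\|u\|\le0.1$, we have $x\ge-0.02$. If $\|w\|\le1$, then $|x|\le1.19\|w\|$ and $\ln(1+x)\ge x-0.6x^2\ge2u^\top w+\|w\|^2/8$. If $\|w\|>1$, then $x>0$, while the right-hand side of \eqref{eq:step2} is negative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:gram}]
Multiplying $Y_0$ and all $\zeta_t$ by $R^{-1/2}$, we may assume $R=I$. Define
\[
G_t=I+Y_tY_t^\top,\qquad M_t=\tfrac12G_t^{-1/2}G_0G_t^{-1/2},\qquad\Phi_t=\tr M_t^\ell,\qquad\theta=\frac b{100\ell^2}.
\]
Note that $\Phi_0=d2^{-\ell}$, and that $\Phi_N\le1$ implies $G_N\succeq G_0/2$. With $u_t=G_{t-1}^{-1/2}Y_{t-1}z_t$ and $w_t=G_{t-1}^{-1/2}\zeta_t$, we have
\[
G_t=G_{t-1}^{1/2}T_tG_{t-1}^{1/2},\qquad T_t=I+u_tw_t^\top+w_tu_t^\top+w_tw_t^\top,\qquad\Phi_t=\tr\big[(M_{t-1}T_t^{-1})^\ell\big].
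\]

We modify the process recursively, replacing $\zeta_t$ by zero unless both
\begin{align}
&\Phi_{t-1}\le1\quad\text{and}\quad\ln\det G_{t-1}\le\theta,\label{eq:alive}\\
&\|u_t\|^2\le\frac1{100\ell}\quad\text{and}\quad u_t^\top M_{t-1}^\ell u_t\le\frac\ell b.\label{eq:goodz}
\end{align}
These conditions depend only on the past and on $z_t$. So the modified increments still have conditional mean zero, and $D$ and $H$ do not increase. From now on all symbols except $D$ and $H$ refer to the modified process.

The two quantities in \eqref{eq:goodz} are quadratic forms in $z_t$. Under \eqref{eq:alive}, their traces are
\[
\tr(I-G_{t-1}^{-1})\le\ln\det G_{t-1}\le\theta
\qquad\text{and}\qquad
\tr\big[M_{t-1}^\ell(I-G_{t-1}^{-1})\big]\le\Phi_{t-1}\le1 .
\]
By Lemma~\ref{lemma:sphere}, the probability that \eqref{eq:alive} holds and \eqref{eq:goodz} fails at some step is at most $3Ne^{-\ell/4}$.

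Next, $\E G_N=G_0+\sum_t\E\,\zeta_t\zeta_t^\top$, so concavity gives $\E\ln\det G_N\le D$. We sum \eqref{eq:step2} over $t$ and take expectations. The inequality is trivial at the steps where $\zeta_t$ was replaced by zero, and the linear terms have mean zero. Since $\ln\det G_0\ge0$ and $\|w_t\|\le\|\zeta_t\|$, we obtain
\[
\sum_t\E\|w_t\|^2\le8D+4H .
\]
In the same way, \eqref{eq:step1} and \eqref{eq:goodz} give
\[
\E\Phi_N\le d2^{-\ell}+\frac{700\ell^3}b\sum_t\E\|w_t\|^2\le d2^{-\ell}+\frac{5600\,\ell^3(D+H)}b .
\]
By Markov's inequality, we have $\Phi_N\le1$ and $\ln\det G_N\le\theta$, except with probability $\E\Phi_N+100\ell^2D/b$. Once \eqref{eq:alive} fails the process stays constant, so on this event \eqref{eq:alive} never failed. If \eqref{eq:goodz} never failed either, the modified process equals the original one. A union bound gives the claim.
\end{proof}

In the remaining upper bound proofs we take $C_0$ large. Then $\ell$ exceeds any given universal constant, and each of $d,b,m,N,1/s,1/\nu$ is at most $e^{\ell/100}$.

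\begin{proof}[Proof of Lemma~\ref{lemma:filter}]
\emph{The polynomial.} The function $\psi_\tau(4\cos\vartheta)$ has mean zero over a period. Its derivative is $-4\sin\vartheta\,\ind\{4|\cos\vartheta|>\tau\}$, whose total variation over a period is at most $32$. Integrating by parts twice gives $|c_j|\le32/(\pi j^2)\le11/j^2$. Hence $\|B-\psi_\tau(A)\|\le11/m\le s$.

\emph{One product.} Each step of $\Mult(Z,\alpha)$ decreases $\|Z\|_F^2$ by $(2\alpha-\alpha^2)\|Zz_t\|^2\ge\alpha\|Zz_t\|^2$. Write $Z$ for the input and $Z'$ for the final value of that variable. It follows that
\begin{equation}
\label{eq:mult}
\sum_t\|x_t\|^2\le\alpha\|Z\|_F^2,\qquad
\E\|Z'\|_F^2\le e^{-\ell}\|Z\|_F^2,\qquad
\Mult(Z,\alpha)=AZ-AZ'+\sum_t\|x_t\|\xi_tz_t^\top .
\end{equation}

\emph{Propagation of the errors.} Let $\omega_1=1/4$ and $\omega_i=1/2$ for $i\ge2$, and let $E_i=\omega_i(\Mult(Z_{i-1},\eta_i)-AZ_{i-1})$. Denote by $U_j$ the Chebyshev polynomials of the second kind. By \eqref{eq:cheb},
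\[
Z_j=T_j(A/4)X+\sum_{i\le j}U_{j-i}(A/4)E_i,\qquad
\Filter_\tau(X)=BX+\sum_{i\le m}D_iE_i,
\]
where $D_i=\sum_{j=i}^mc_jU_{j-i}(A/4)$. Write $A/4=\cos\Theta$, with the spectrum of $\Theta$ in $[0,\pi]$. Since $\|A/4\|\le3/4$, we have $\sin\Theta\succeq I/2$. Moreover,
\begin{equation}
\label{eq:U}
U_{j-i}(A/4)=\frac{\sin((j-i+1)\Theta)}{\sin\Theta}
=\frac{\sin((j+1)\Theta)\cos(i\Theta)-\cos((j+1)\Theta)\sin(i\Theta)}{\sin\Theta}.
\end{equation}
Thus $\|U_j(A/4)\|\le2$ and $\|D_i\|\le44/i$.

\emph{The iterates stay bounded.} Call the $i$-th product \emph{regular} if $\|Z_{i-1}\|_F\le2\|X\|_F$. Number the queries of all products consecutively, and let $i=i(t)$ be the product that contains query $t$. Let $I_t=1$ if this product is regular and $\|x_t\|\le2\eta_i\sqrt\ell$, and let $I_t=0$ otherwise. The value of $I_t$ is determined before the answer is given. We consider three events.

First, by Lemma~\ref{lemma:sphere} and $\|X\|_F^2\le b$, every query of every regular product has $I_t=1$, except with probability $2Ne^{-\ell/4}$.

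Second, by \eqref{eq:mult} and Markov's inequality, the remainders $\|Z'\|_F$ of the regular products sum to at most $e^{-\ell/3}\|X\|_F$, except with probability $2me^{-\ell/6}$.

Third, consider the two martingales with increments $I_t\omega_i\|x_t\|\cos(i\Theta)\xi_tz_t^\top$ and $I_t\omega_i\|x_t\|\sin(i\Theta)\xi_tz_t^\top$. By \eqref{eq:mult}, each has expected squared Frobenius norm at most
\[
\sum_{i\le m}\eta_i\sigma^2\|X\|_F^2\le m^2\eta\sigma^2\|X\|_F^2\le144\,\ell^{-9}\|X\|_F^2 .
\]
By Doob's inequality, both have norm at most $\|X\|_F/8$ at all times, except with probability $O(\ell^{-9})$.

Suppose that the three events hold. If the first $j$ products are regular, then \eqref{eq:U} gives $\|Z_j\|_F\le(1+\frac12+3e^{-\ell/3})\|X\|_F\le2\|X\|_F$. By induction all products are regular, and all $I_t$ equal one. Define $\zeta_t=I_t\omega_i\|x_t\|D_i\xi_t$. We have shown that, with probability $1-O(\ell^{-9})$,
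\begin{equation}
\label{eq:repr}
\Big\|\Filter_\tau(X)-BX-\sum_t\zeta_tz_t^\top\Big\|_F\le66\,e^{-\ell/3}\|X\|_F\le e^{-\ell/4}\|X\|_F .
\end{equation}

\emph{Size of the increments.} We have $\E_t\zeta_t=0$ and $\|\zeta_t\|\le a_t\|\xi_t\|$, where $a_t=22I_t\|x_t\|/i$. By the definition of $I_t$ and by \eqref{eq:mult},
\[
a_t\le44\eta\sqrt\ell\le\eta\ell^2,\qquad
\sum_ta_t^2\le\sum_{i\le m}\frac{484}{i^2}\cdot4i\eta\|X\|_F^2\le\eta\ell^2\|X\|_F^2 .
\]
Therefore $\sum_t\E\|\zeta_t\|^2\le\ell^{-7}s^2\|X\|_F^2$. Markov's inequality and \eqref{eq:repr} now prove (a). For finite $q$, the choice of $\eta$ also gives
\begin{equation}
\label{eq:heavy}
\sum_t\E\Big[\frac{\|\zeta_t\|^2}{\nu^2}\ind\{\|\zeta_t\|>\nu\}\Big]
\le\Big(\frac\sigma\nu\Big)^q\,\E\sum_ta_t^q
\le b(\eta\ell^2)^{q-1}\Big(\frac\sigma\nu\Big)^q\le b\,\ell^{-7(q-1)}\le k .
\end{equation}
For $q=\infty$ the left-hand side is zero, because $\eta\ell^2\sigma\le\nu$.

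\emph{Proof of (b).} We apply Lemma~\ref{lemma:gram} to $Y_0$ and the increments $P\zeta_t$, with $R=\nu^2\Pi+r^2(I-\Pi)\succeq\nu^2I$. By \eqref{eq:heavy}, $H\le k$. The determinant of a positive definite matrix is at most the product of the determinants of its two diagonal blocks. Bounding the block of $\Pi$ through its largest eigenvalue and the other through its trace, we get
\[
D\le k\ln\Big(1+\frac{17b}{\nu^2}\Big)+\frac{2bs^2}{r^2}\le k\ell+2b\ell^{-6}=3b\ell^{-6}.
\]
So, with probability $1-O(\ell^{-3})$, the matrix $Y_N=Y_0+\sum_tP\zeta_tz_t^\top$ satisfies $Y_NY_N^\top+R\succeq\frac12(Y_0Y_0^\top+R)$. By \eqref{eq:repr}, $\|Y-Y_N\|\le\nu/10$. The triangle inequality then shows that, for every $a\in\R^d$,
\[
\big(\|Y^\top a\|^2+a^\top Ra\big)^{1/2}\ge\Big(\frac1{\sqrt2}-\frac1{10}\Big)\big(\|Y_0^\top a\|^2+a^\top Ra\big)^{1/2}.
\]
The square of the constant exceeds $1/3$, which proves (b).
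\end{proof}

\subsection{Details of Section~\ref{sec:test}}

We first record the overlap of the starting block with a fixed subspace.

\begin{lemma}
\label{lemma:init}
Let $\Pi$ be a fixed projector of rank at most $k$. With probability at least $1-2e^{-b/32}$,
\[
\Pi\Xinit\Xinit^\top\Pi\succeq\frac k{36d}\Pi
\qquad\text{and}\qquad
\Xinit\Xinit^\top\succeq\frac k{72d}\Pi-(I-\Pi).
\]
\end{lemma}
\begin{proof}
For a standard Gaussian $n_1\times n_2$ matrix with $n_1\le n_2$, the largest singular value is at most $\sqrt{n_2}+\sqrt{n_1}+x$ and the smallest is at least $\sqrt{n_2}-\sqrt{n_1}-x$, each with probability at least $1-e^{-x^2/2}$ \citep{DavidsonS01}. Take $x=\sqrt b/4$. Then every unit vector $a$ in the range of $\Pi$ satisfies
\[
\|\Xinit^\top a\|\ge\frac{\sqrt b/2}{\sqrt d+2\sqrt b}\ge\frac16\min\Big\{1,\sqrt{\frac bd}\Big\}\ge\frac16\sqrt{\frac kd}.
\]
This is the first claim. Since $\|\Xinit\|=1$, every $a\in\R^d$ satisfies $\|\Xinit^\top a\|^2\ge\frac12\|\Xinit^\top\Pi a\|^2-\|(I-\Pi)a\|^2$, which gives the second.
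\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
The test makes at most $\ell$ calls, and each input satisfies $\|X_t\|_F^2\le b$. With probability $1-O(\ell^{-2})$, all the applications of Lemmas~\ref{lemma:filter} and~\ref{lemma:init} below succeed.

If $\|A\|\le\tau$, then $\|B\|\le s$. By Lemma~\ref{lemma:filter}(a), $\|X_{t+1}\|_F\le2s\sqrt b/r\le\sqrt b$, so the test accepts.

If $\|A\|\ge\tau+4r$, then $B$ has a unit eigenvector $v$ whose eigenvalue has absolute value at least $3r$. Let $h_t=\|X_t^\top v\|^2$. By Lemma~\ref{lemma:init}, $h_0\ge k/(36d)\ge\nu^2/r^2$. Lemma~\ref{lemma:filter}(b), with $P=\Pi=vv^\top$ and $C=0$, gives $h_{t+1}\ge3h_t-\nu^2/r^2\ge2h_t$ until the test rejects. Since $2^\ell k/(36d)>b$, it must reject.
\end{proof}

\subsection{Details of Section~\ref{sec:lra}}

\begin{proof}[Proof of Lemma~\ref{lemma:recover}]
The algorithm makes $3\ell+1$ calls to the filter. Every input has spectral norm at most one, and hence squared Frobenius norm at most $b$. With probability $1-O(\ell^{-2})$, all the applications of Lemmas~\ref{lemma:filter} and~\ref{lemma:init} below succeed.

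\emph{First phase.} We work in an eigenbasis of $A$, ordered by decreasing singular value. In this basis $B=\mathrm{diag}(\beta_i)$, and $|\beta_i|\le s$ for $i>k$. Let $\Pi$ project onto the first $k$ coordinates. Set
\[
\rho_i=\frac{\beta_i^2}{12r^2},\qquad\kappa=\frac{\nu^2}{4r^2}=\frac k{4d\ell^4},\qquad\kappa_i=\begin{cases}\kappa&i\le k,\\1/4&i>k.\end{cases}
\]
We claim that $X_tX_t^\top\succeq\mathrm{diag}(h_{t,i})$ for $0\le t\le\ell$, where
\[
h_{t,i}=\begin{cases}
-1&i>k,\\
-2t\kappa&i\le k,\ \rho_i<1,\\
2(\ell-t)\kappa&i\le k,\ 1\le\rho_i<8,\\
\min\{1/2,\,2^t\kappa\}&i\le k,\ \rho_i\ge8.
\end{cases}
\]
For $t=0$ this follows from Lemma~\ref{lemma:init}, because $2\ell\kappa\le k/(72d)$.

Assume the claim for some $t\le\ell$, and let $Y=\Filter_\tau(X_t)$. Lemma~\ref{lemma:filter}(b), with $P=I$ and $C=0$, gives
\begin{equation}
\label{eq:gramstep}
\frac{YY^\top}{4r^2}\succeq\mathrm{diag}(\rho_ih_{t,i}-\kappa_i).
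\end{equation}
For $t<\ell$ we have $X_{t+1}X_{t+1}^\top=f(YY^\top/(4r^2))$, where $f(x)=1-1/(1+x)$ is operator monotone on $(-1,\infty)$. So it suffices to check that $\rho_ih-\kappa_i>-1$ and $f(\rho_ih-\kappa_i)\ge h_{t+1,i}$, where $h=h_{t,i}$.
\begin{itemize}
\item If $i>k$, then $\rho_ih-\kappa_i\ge-1/2$, and $f(-1/2)=-1$.
\item If $i\le k$ and $\rho_i<8$, the sign of $h$ ensures $\rho_ih\ge h$. We have $|h-\kappa|\le(2\ell+1)\kappa\le1/2$, and $f(x)\ge x-2x^2$ for $x\ge-1/2$. Hence $f(\rho_ih-\kappa)\ge h-\kappa-2(2\ell+1)^2\kappa^2\ge h-2\kappa$.
\item If $i\le k$ and $\rho_i\ge8$, then $h\ge\kappa$, so $f(\rho_ih-\kappa)\ge f(7h)\ge\min\{1/2,2h\}$.
\end{itemize}
This proves the claim.

At $t=\ell$ we have $h_{\ell,i}=1/2$ whenever $\rho_i\ge8$. In all other coordinates, $h_{\ell,i}\ge-1$ and $\beta_i^2\le96r^2$. So \eqref{eq:gramstep} gives $YY^\top\succeq B^2/6-49r^2I$ for $Y=\Filter_\tau(X_\ell)$. Evaluating this on vectors orthogonal to the range of $Y$ yields $\|B(I-P_0)\|\le18r$. Therefore
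\begin{equation}
\label{eq:range}
\|B-P_0BP_0\|\le36r .
\end{equation}

\emph{Second phase.} Let $n_j=\rank P_j\le b$ and $F_j=P_jBP_j-B_j$. In round $j$ we have $P_jX=X$ and $\|X\|_F^2=n_j$, so Lemma~\ref{lemma:filter}(a) gives $\|F_j\|_F\le s\sqrt{n_j}$.

We apply Lemma~\ref{lemma:filter} to the second call of the round, with $P=P_j$, $C=B_jX$, and $\Pi=0$. Then $Y_0=F_jX$ and $Y_0Y_0^\top=F_j^2$, and we obtain
\[
\|Z\|_F\le2s\sqrt{n_j},\qquad ZZ^\top\succeq\tfrac13F_j^2-r^2I .
\]
The first bound gives $n_{j+1}\le4s^2n_j/r^2\le n_j/2$, and so $P_\ell=0$. The second gives $\|F_j(I-P_{j+1})\|^2\le6r^2$. Since $F_j$ is symmetric, it follows that $\|F_j-P_{j+1}F_jP_{j+1}\|\le5r$.

The range of $Z$ lies in that of $P_j$, so $P_{j+1}P_j=P_{j+1}$. Hence
\[
P_jBP_j-P_{j+1}BP_{j+1}=(B_j-P_{j+1}B_jP_{j+1})+(F_j-P_{j+1}F_jP_{j+1}).
\]
Let $\tilde A=\sum_j(B_j-P_{j+1}B_jP_{j+1})$. Summing over $j$ and using \eqref{eq:range}, we get $\|\tilde A-\psi_\tau(A)\|\le5\ell r+36r+s\le6\ell r$. The matrix $\psi_\tau(A)$ has rank at most $k$, so $\|\hat A_\tau-\tilde A\|\le6\ell r$ as well. Thus $\|\hat A_\tau-\psi_\tau(A)\|\le12\gamma/\ell\le\gamma/4$.
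\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
To examine a threshold $\tau\in[0,1]$, we compute $\hat A_\tau$. We reject $\tau$ if $\|\hat A_\tau\|>2$. Otherwise we run the test of Theorem~\ref{thm:test} on $A-\hat A_\tau$, with threshold $\tau+\gamma/4$. This matrix has norm at most $3$, and one query to $A$ simulates one query to it. With conditional probability $1-O(\ell^{-2})$, both of the following hold.
\begin{itemize}
\item If $\tau\ge\lambda_{k+1}$, then Lemma~\ref{lemma:recover} gives $\|\hat A_\tau\|\le2$ and $\|A-\hat A_\tau\|\le\tau+\gamma/4$, so $\tau$ is accepted.
\item If $\tau$ is accepted, then $\lambda_{k+1}\le\|A-\hat A_\tau\|\le\tau+\gamma/4+4r\le\tau+\gamma/2$.
\end{itemize}

Start from $[\tau_-,\tau_+]=[0,1]$ and examine the midpoint. Move $\tau_+$ to it if it is accepted, and $\tau_-$ otherwise. This preserves $\tau_-\le\lambda_{k+1}\le\tau_++\gamma/2$. After at most $\ell$ steps we have $\tau_+-\tau_-\le\gamma/4$, so $\tau=\tau_++\gamma/2$ lies in $[\lambda_{k+1},\lambda_{k+1}+3\gamma/4]$. A final run of Algorithm~\ref{alg:recover} with this $\tau$ gives
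\[
\|\hat A_\tau-\psi_{\lambda_{k+1}}(A)\|\le\frac\gamma4+\|\psi_\tau(A)-\psi_{\lambda_{k+1}}(A)\|\le\gamma .
\]
The procedure makes $O(\ell^2)$ calls to the filter, each with the cost \eqref{eq:cost}. It fails with probability $O(1/\ell)\le1/10$.

To raise the confidence we use the median trick in a metric space \citep{HsuS16}. Run the procedure $O(\ln(2/\delta))$ times with accuracy $\gamma/3$. Each run succeeds with probability at least $9/10$ conditionally on the previous ones. By Azuma's inequality, more than half of the runs succeed with probability at least $1-\delta$. In that case, some output is within $2\gamma/3$ of more than half of the outputs, and we return any such output. It is within $2\gamma/3$ of a successful one, and hence within $\gamma$ of $\psi_{\lambda_{k+1}}(A)$.
\end{proof}

\subsection{Details of Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
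Let $P$ be a uniformly random projector of rank $k$, let $A=4\gamma P$, and write $S=\sigma/\gamma$. We construct two oracles and bound the average success probability under each. By conditioning on its seed, we may assume that the algorithm is deterministic.

\emph{First oracle.} Let $\alpha^2=2Lk/d$ and $p=\min\{1,(8\alpha/S)^{q^*}\}$. The oracle maintains a $P$-invariant subspace $F$, initially $\{0\}$. It splits each query as $x=x_F+x_\perp$, with $x_F\in F$ and $x_\perp\perp F$. If $\|Px_\perp\|>\alpha$, it answers exactly. Otherwise it draws $\chi\sim\mathrm{Bernoulli}(p)$ and answers
\begin{equation}
\label{eq:oracle}
Ax_F+\frac\chi pAx_\perp .
\end{equation}
If $\chi=1$, it then adds $x_\perp$ and $Px_\perp$ to $F$, which keeps $F$ invariant.

The noise has mean zero, and it vanishes if $p=1$. If $p<1$ and $q<\infty$, its $q$-th moment is at most $(4\gamma\alpha)^q(p^{1-q}+1)\le2(\sigma/2)^q\le\sigma^q$. If $p<1$ and $q=\infty$, its norm is at most $4\gamma\alpha/p=\sigma/2$. So (\textbf{B1}) and (\textbf{B2}) hold.

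Suppose that $n\le k/(8p)$, and draw all $n$ coins in advance. With probability at least $7/8$, fewer than $k$ of them equal one. Condition on such a sequence. Then $\dim F\le2k$ and $\dim PF<k$ throughout.

Consider the idealized interaction that always uses \eqref{eq:oracle}, without checking $\|Px_\perp\|$. Let its record consist of the queries, the answers, the successive subspaces $F$, and the restriction of $P$ to $F$. The record is unchanged if $P$ is replaced by $OPO^\top$, for any orthogonal $O$ that fixes the current $F$ pointwise. Hence, given the record, the restriction of $P$ to $F^\perp$ is a uniformly random projector, whose rank is between $1$ and $k$.

The next query is a function of the record, and $\dim F^\perp\ge d/2$. By Lemma~\ref{lemma:sphere}, it satisfies $\|Px_\perp\|>\alpha$ with probability at most $\sqrt2e^{-L/4}$. Since $n\le d(2+S)^2$, a union bound shows that the real and idealized interactions differ with probability at most $1/8$.

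At the end of the idealized interaction, draw a uniform unit vector $v$ in $\mathrm{range}(P)\cap F^\perp$. Given the record, $v$ is uniform on the unit sphere of $F^\perp$, so $\E\|\Pi v\|^2\le k/(d-2k)$. Success requires $\|\Pi v\|^2\ge15/16$, which has probability at most $1/8$ when $d\ge11k$. Altogether, the algorithm succeeds with probability at most $3/8$. We conclude that
\begin{equation}
\label{eq:lb1}
n>\frac k{8p}=\frac k8\max\bigg\{1,\Big(\frac S8\sqrt{\frac d{2Lk}}\Big)^{q^*}\bigg\}.
\end{equation}

\emph{Second oracle.} It remains to prove $n\ge ckS^2$. By \eqref{eq:lb1}, we may assume $S\ge864$. Let $G\sim\mathcal N(0,I_d)$ and $\mu(t)=\E[(G_1+t)/\|G+te_1\|]$, so that $\mu(0)=0$. For large $d$, with probability at least $1/2$ we have both $\|G\|^2-G_1^2\ge d/2$ and $\|G\|\le2\sqrt d$. Thus, for $0\le t\le\sqrt d$,
\[
\mu'(t)=\E\frac{\|G\|^2-G_1^2}{\|G+te_1\|^3}\ge\frac1{108\sqrt d}.
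\]
Since $\|Ax\|\le4\gamma$, for every query $x$ there is a vector $\theta$ parallel to $Ax$, with $\|\theta\|\le864\sqrt d/S$, such that
\[
\frac\sigma2\cdot\frac{G+\theta}{\|G+\theta\|}
\]
has mean $Ax$. The oracle returns this vector, with a fresh $G$. The noise has norm at most $\sigma/2+4\gamma\le\sigma$, so (\textbf{B2}) holds for every $q$.

By data processing, the KL divergence of an answer from the uniform law on the sphere of radius $\sigma/2$ is at most $\|\theta\|^2/2=O(d/S^2)$. By the chain rule, the mutual information between $P$ and the answers is $J=O(nd/S^2)$.

Let $p_0$ be the supremum of $\Pr(\|(I-\Pi)P\|\le1/4)$ over fixed projectors $\Pi$ of rank at most $k$. The range of $P$ can be generated as the span of $k$ independent uniform unit vectors $v_i$, and the event requires $\|\Pi v_i\|^2\ge15/16$ for all of them. Since $\E\|\Pi v_i\|^2\le k/d\le1/2$, concentration on the sphere gives $p_0\le e^{-c_1kd}$ for a universal $c_1>0$. By Fano's inequality in its continuum form \citep{DuchiW13}, the success probability is at most
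\[
\frac{J+\ln2}{\ln(1/p_0)}\le O\Big(\frac n{kS^2}\Big)+\frac{\ln2}{c_1kd}.
\]
For $C$ large the last term is at most $1/4$, so success with probability $1/2$ requires $n\ge ckS^2$. Together with \eqref{eq:lb1}, this proves the theorem.
\end{proof}

\end{document}
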